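# Counting Local Solutions of Random Sparse Programs with Symmetric Cone Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how many local solutions a sparse program with a symmetric cone complementarity constraint has, how sparse they are, and whether smoothing the norm adds any. We minimize $\|Az-q\|_1$ over the complementarity set of a $d$-dimensional symmetric cone, where $A$ is standard Gaussian with $n>d$ rows and $q$ is fixed with no zero entry. The expected number of local minimizers with exactly $k$ zero residuals depends only on the cone and on $k$. This follows from an identity valid for every randomly rotated closed cone, convex or not, and every convex piecewise linear objective that is bounded below and in general position. No convex objective has more strict local minimizers on average, so smoothing never increases their expected number. The expected total is $(5/4)^d$ for the nonnegative cone, tends to $2$ for one second-order cone as $d\to\infty$, and is at least $(9/8)^p$ for a product of $p$ second-order cones.

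**Keywords:** sparse program; symmetric cone; complementarity constraint; local minimizer; smoothing; integral geometry

**MSC:** 90C33; 90C26; 60D05

## 1. Introduction

Cheng and Tang [1] study $\ell_1$-regularized programs constrained by generalized equations over a symmetric cone. They pass to a complementarity formulation, smooth the norm, and test a Newton method on random inverse linear programs. The complementarity set is not convex, so a local method may have many solutions to choose from. How many are there for random data, and how sparse are they?

We answer this for the affine model

$$(P)\qquad \min\ \|x\|_1\quad\text{s.t.}\quad x=Az-q,\quad z=(y,s),\quad 0\in s+\mathcal N_{\mathcal K}(y),$$

where $\mathcal K=\mathcal K^*\subset\mathbb R^d$ is a symmetric cone and $\mathcal N_{\mathcal K}$ is its normal cone map. The generalized equation says that $z$ belongs to

$$\Omega_{\mathcal K}=\{(y,s)\in\mathcal K\times\mathcal K:\langle y,s\rangle=0\}.$$

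As in [1], the perturbation problem $(P_\epsilon)$ has the objective $\sum_i\sqrt{x_i^2+\epsilon^2}$.

**Assumption 1.** *The matrix $A\in\mathbb R^{n\times2d}$ has independent standard normal entries, $n>d$, and $q\in\mathbb R^n$ is deterministic with no zero entry.*

Work on conic complementarity constraints has concentrated on stationarity conditions and algorithms [2–4]. For random convex problems, Amelunxen and Bürgisser [5] express the behavior of a Gaussian linear conic program through the intrinsic volumes and curvature measures of its cone. For varieties, Draisma et al. [6] study the average number of critical points of the Euclidean distance. Çelik et al. [7] use polar degrees to bound the algebraic degree of polyhedral distance problems, one face of the unit ball at a time. Kac–Rice formulas give asymptotic counts of local minima for smooth [8] and nonsmooth [9] empirical risks.

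The closest geometric work concerns subspaces that touch a set. Measures of such subspaces are known as absolute curvature measures [10,11]. Bürgisser and Lerario [12] showed that intersection formulas in a Grassmannian factorize for hypersurfaces with normals of rank one. Kozhasov and Lerario [13] applied this to flats tangent to convex or semialgebraic hypersurfaces. We borrow this factorization idea.

Our contribution is to show that a one-sided measure of touching subspaces counts local minimizers, sorted by sparsity. The identity is exact in every dimension and needs neither convexity nor smoothness of the cone. The objective cancels from it, so the expected counts for $(P)$ do not depend on $n$ or $q$. We know of no earlier result of this kind for nonconvex feasible sets.

Section 2 constructs the measure. Section 3 proves the identity, and Section 4 treats the perturbation problem. Section 5 evaluates the counts for particular cones.

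## 2. Supporting Subspaces

Let $\Omega\subset\mathbb R^m$, $m\ge2$, be a nonempty closed cone. We write $\mathbb S$ for the unit sphere, $\operatorname{Tan}$ for the contingent cone, and $Q$ for a Haar-distributed element of $O(m)$.

Fix $1\le k\le m-1$. Let $G$ be the Grassmannian of subspaces of codimension $k$, which has dimension $N=k(m-k)$. Its tangent space at $L$ is $\operatorname{Hom}(L,L^\perp)$ with the trace inner product. The graph of $T\in\operatorname{Hom}(L,L^\perp)$ is denoted by $L_T$, and the orthogonal projection onto $L^\perp$ by $\pi$. Let $\mathcal H$ be the $(N-1)$-dimensional Hausdorff measure on $G$.

**Definition 1.** *For $u\in\Omega\cap L\cap\mathbb S$, let*

$$C(u,L)=\{\lim \pi z_j/t_j:\ z_j\in\Omega,\ z_j\to u,\ t_j\searrow0\}.$$

*For $w\in L^\perp\cap\mathbb S$, we call $(u,w,L)$ a contact triple if $\langle w,e\rangle\ge0$ for all $e\in C(u,L)$. Put*

$$\mathcal A_k(\Omega)=\int_G\#\{(u,w):(u,w,L)\text{ is a contact triple}\}\,d\mathcal H(L).$$

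The next lemma shows, in particular, that the integrand is measurable. Its covering argument is that of the classical contingent theorem [14, Chapter IX].

**Lemma 1.** *There are an $\mathcal H$-null set $\Sigma_0$ covered by countably many Lipschitz hypersurfaces, Borel subsets $\Sigma_1,\Sigma_2,\dots$ of Lipschitz hypersurfaces of $G$, and Borel maps $u_i,w_i:\Sigma_i\to\mathbb S$ with the following properties.*

*(a) Let $i\ge1$, $L\in\Sigma_i$, $u=u_i(L)$ and $w=w_i(L)$. Then $(u,w,L)$ is a contact triple, $C(u,L)\supset L^\perp\cap w^\perp$, and $u$ is isolated in $\Omega\cap L\cap\mathbb S$. Moreover, $wu^T$ is normal at $L$ to the hypersurface containing $\Sigma_i$.*

*(b) If $L\notin\Sigma_0$, $u\in\Omega\cap L\cap\mathbb S$ and $e\in L^\perp\setminus C(u,L)$, then for some $i\geq 1$ we have $L\in\Sigma_i$, $u_i(L)=u$ and $\langle w_i(L),e\rangle<0$.*

**Proof.** Fix a countable atlas of $G$. An index $i$ specifies a chart and three sets with rational parameters: an open ball $U\subset\mathbb R^m$ of radius less than $1/2$, an open ball $B$ in the chart, and an open convex circular cone $V\subset\mathbb R^N$. Set

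$$X=\Omega\cap\mathbb S\cap\overline U,\qquad H=\{L:L\cap X\ne\emptyset\},$$

and, in the chart,

$$E=\{L\in H\cap B:(L+V)\cap H\cap B=\emptyset\}.$$

Suppose $E\neq\emptyset$. The open set $O=(H\cap B)-V$ is nonempty, misses $E$, and satisfies $O-V\subset O$. It is therefore the strict subgraph of a Lipschitz function. Also $H\cap B\subset\overline O$ and $E=H\cap B\cap\partial O$.

By Rademacher's theorem and Lebesgue's density theorem, at almost every $L\in E$ the graph $\partial O$ has a tangent hyperplane, and this hyperplane equals $\operatorname{Tan}(E,L)$. Let $\Sigma_0$ be the union of the exceptional sets. At the other points, the unit normal $\nu$ pointing into $O$ satisfies

$$\nu^\perp\subset\operatorname{Tan}(H,L)\subset\{T:\langle\nu,T\rangle\ge0\},\qquad \langle\nu,\cdot\rangle<0\text{ on }V.\tag{1}$$

Take $u\in X\cap L$. If $Tu=0$, then $L_T$ contains $u$ and lies in $H$. Hence $\nu$ is orthogonal to all such $T$, so $\nu=wu^T$ for a unit vector $w\in L^\perp$. Since $X$ contains no antipodal pair, $X\cap L=\{u\}$. Let $\Sigma_i$ consist of the nonexceptional $L\in E$ with $u\in U$, and put $u_i(L)=u$, $w_i(L)=\nu u$. The first map is continuous by compactness, and the second is Borel.

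For $L\in\Sigma_i$ and $e\in L^\perp$ we claim that

$$e\in C(u,L)\iff eu^T\in\operatorname{Tan}(H,L).\tag{2}$$

Suppose $\pi z_j/t_j\to e$ with $z_j\to u$. After normalization, $z_j\in X$ for large $j$. With $v_j=z_j-\pi z_j$ and $T_j=(\pi z_j)v_j^T/\|v_j\|^2$, we have $z_j\in L_{T_j}$ and $T_j/t_j\to eu^T$. Conversely, suppose $T_j/t_j\to eu^T$ and $z_j\in X\cap L_{T_j}$. Along a subsequence,

$$z_j\to u'\in X\cap L,\qquad \pi z_j/t_j\to\langle u,u'\rangle e.\tag{3}$$

Here $u'=u$, which proves (2). Now (a) follows from (1) and (2).

For (b), choose $\delta>0$ such that $\|\pi z/t-e\|\ge\delta$ whenever $z\in\Omega$, $\|z-u\|<\delta$ and $0<t<\delta$. Take $U\ni u$ of diameter less than $\min(\delta,\delta/\|e\|)$. Then (3) is impossible, so $eu^T\notin\operatorname{Tan}(H,L)$. We can therefore choose $V\ni eu^T$ and $B$ with $L\in E$. As $L\notin\Sigma_0$, it lies in $\Sigma_i$, and (1) gives $\langle w_i(L),e\rangle<0$. $\square$

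Let $(u,w,L)$ be a contact triple with $L\notin\Sigma_0$. Part (b) with $e=-w$, followed by (a), shows that it equals some $(u_i(L),w_i(L),L)$, and that $(u,L)$ determines $w$ up to sign. We remove $\Sigma_0$ and all repeated triples from the sets $\Sigma_i$. Then $\mathcal A_k(\Omega)=\sum_{i\ge1}\mathcal H(\Sigma_i)$.

**Lemma 2.** *Let $L(t)$, $t\in\mathbb R$, be a smooth curve in $G$. Almost surely it misses $Q\Sigma_0$. For every Borel function $\psi\ge0$,*

$$\mathbb E\sum\psi(t,u,w)=\mathcal A_k(\Omega)\,I(\psi),\tag{4}$$

*where the sum runs over all $(t,u,w)$ such that $(u,w,L(t))$ is a contact triple of $Q\Omega$, and*

$$I(\psi)=\frac1{\operatorname{vol}G}\int\mathbb E\Big[\psi(t,u_t,w_t)\,|\langle w_t,\dot L(t)u_t\rangle|\Big]dt.$$

*Here $u_t,w_t$ are independent uniform unit vectors of $L(t)$ and $L(t)^\perp$, and $0\cdot\infty=0$.*

**Proof.** Give $O(m)$ the invariant metric for which the maps $Q\mapsto QL$ are Riemannian submersions. Fix $L_0\in G$ with stabilizer $\mathcal R$. After countable subdivision, there are smooth $O(m)$-valued maps $a,b$ with $a(t)L_0=L(t)$ and $b(L)L_0=L$. The solutions of $QL=L(t)$ with $L\in\Sigma_i$ are parametrized by

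$$(t,L,R)\mapsto Q=a(t)Rb(L)^{-1},\qquad R\in\mathcal R.$$

This map is locally Lipschitz, and its domain has the dimension of $O(m)$. For $i=0$ its image is therefore null.

Let $i\ge1$. Variations of $R$ map isometrically onto the kernel of the submersion $Q\mapsto QL$. Under that submersion, the variation of $t$ maps to $\dot L(t)$. The variations of $L$ map isometrically onto the hyperplane with normal $(Qw_i)(Qu_i)^T$. The Jacobian is thus $|\langle Qw_i,\dot L(t)Qu_i\rangle|$.

For uniform $R$, the pair $(Qu_i,Qw_i)$ has the law of $(u_t,w_t)$, whatever $L$ is. The area formula [15, Section 3.2] gives the contribution $\mathcal H(\Sigma_i)I(\psi)$. Summing over $i$ proves (4). $\square$

## 3. Local Minimizers of the Sparse Program

Let $F:\mathbb R^m\to\mathbb R$ be convex and piecewise linear, that is, a maximum of finitely many affine functions. The *order* of a point $z$ is $\dim\partial F(z)$. The points with a given subdifferential form a *cell* $P$, and we write $D_P$ for that subdifferential. There are finitely many cells. Each is a relatively open polyhedron with direction space $(D_P-D_P)^\perp$.

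**Definition 2.** *The function $F$ is $k$-regular if it is bounded below and*

*(i) $0\notin\operatorname{aff}P$ for every cell of order at least $1$;*

*(ii) $0\notin\operatorname{aff}D_P$ for every cell of order at most $\min(k,m-1)$.*

### 3.1. Optimality Conditions

**Lemma 3.** *Let $1\le k\le m-1$, let $F$ be $k$-regular, and let $z\in\Omega$ lie in a cell $P$ of order $k$. Put $W=D_P^\perp$, $L=W\oplus\mathbb Rz$ and $u=z/\|z\|$. Suppose $L\notin\Sigma_0$.*

*(a) If $z$ locally minimizes $F$ on $\Omega$, there is a contact triple $(u,w,L)$ with $w\in\operatorname{cone}D_P$.*

*(b) If there is such a triple with $w\in\operatorname{ri}\operatorname{cone}D_P$, then $z$ is a strict local minimizer.*

**Proof.** Regularity gives $\dim W=m-k-1$ and $z\notin W$, so $L\in G$. For small $h$ we have $F(z+h)=F(z)+\sigma(h)$, where $\sigma(h)=\max_{g\in D_P}\langle g,h\rangle$ is invariant under translation by $W$.

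(a) The set $\Delta=\pi\{\sigma<0\}$ is convex, and it is nonempty because $0\notin D_P$. We show that it misses $C(u,L)$. Otherwise there are $z_j\to z$ in $\Omega$, $t_j\searrow0$ and $r\in\mathbb R$ with $\pi z_j/t_j\to e$ and $\sigma(e+rz)<0$. Write $z_j=\beta_jz+v_j+\pi z_j$ with $v_j\in W$, so that $\beta_j\to1$. The points $z_j'=(1+rt_j)z_j/\beta_j\in\Omega$ tend to $z$, and

$$\frac{F(z_j')-F(z)}{t_j}\to\sigma(e+rz)<0.$$

This contradicts local minimality.

Apply Lemma 1(b) to some $e\in\Delta$. We obtain a contact triple with $\langle w,e\rangle<0$ and $L^\perp\cap w^\perp\subset C(u,L)$. The convex set $\Delta$ misses this hyperplane, so $\langle w,h\rangle<0$ whenever $\sigma(h)<0$. Taking closures and using Farkas' lemma gives $w\in\operatorname{cone}D_P$.

(b) Since $D_P$ spans $W^\perp$, there is $\eta>0$ such that $\sigma(h)\le0$ implies $\langle w,h\rangle\le-\eta\operatorname{dist}(h,W)$. Suppose $z_j\to z$ in $\Omega$ and $F(z_j)\le F(z)$. For large $j$,

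$$\langle w,\pi z_j\rangle=\langle w,z_j-z\rangle\le-\eta\operatorname{dist}(z_j-z,W)\le-\eta\|\pi z_j\|.$$

The contact property forces $\pi z_j=0$ eventually, and then $z_j-z\in W$. As $u$ is isolated in $\Omega\cap L\cap\mathbb S$, we also have $z_j\in\mathbb Rz$ eventually. Hence $z_j=z$. $\square$

### 3.2. The Expected Number of Local Minimizers

Let $\alpha(\cdot)$ denote the standard Gaussian measure of a cone, and let $\Omega^*$ be the dual cone. Define

$$\lambda_0(\Omega)=\alpha(\Omega^*),\qquad\lambda_k(\Omega)=\frac{\mathcal A_k(\Omega)}{\mathcal A_k(\mathbb R^k)}\quad(0<k<m),\qquad\lambda_m(\Omega)=\alpha(\Omega),$$

and $\lambda(\Omega)=\sum_k\lambda_k(\Omega)$. Here $\mathbb R^k$ is a coordinate subspace of $\mathbb R^m$. The next proof shows that the denominator is positive and finite.

**Theorem 1.** *Let $\Omega\subset\mathbb R^m$ be any nonempty closed cone, let $0\le k\le m$, and let $F$ be convex, piecewise linear and $k$-regular. The expected number of local minimizers of $F$ on $Q\Omega$ that have order $k$ equals $\lambda_k(\Omega)\in[0,\infty]$. Almost surely they are all strict.*

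**Proof.** First let $0<k<m$, and fix a cell $P$ of order $k$. Write its direction space as $W\oplus\mathbb Rh$, where $W=D_P^\perp$, and take $z_0\in P$. The subspaces

$$L(t)=W\oplus\mathbb R(z_0+th)$$

are distinct. Each point of $P$ lies in exactly one of them, and each ray from the origin meets $P$ at most once.

Let $\psi_P(t,u,w)$ be the indicator that the ray through $u$ meets $P$ and $w\in\operatorname{cone}D_P$. Define $\psi_P^\circ$ in the same way with $\operatorname{ri}\operatorname{cone}D_P$. The relative boundary of $\operatorname{cone}D_P$ lies in finitely many hyperplanes of $W^\perp$, and the spaces $L(t)^\perp$ are distinct hyperplanes of $W^\perp$. Thus $I(\psi_P-\psi_P^\circ)=0$.

By Lemmas 2 and 3, almost surely the local minimizers in $P$ are strict and correspond to the triples counted by $\psi_P$. The correspondence is one-to-one because $\operatorname{cone}D_P$ cannot contain both $w$ and $-w$. Summing over the cells, the expected count is

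$$\mathcal A_k(\Omega)\,I_F,\qquad I_F=\sum_PI(\psi_P),\tag{5}$$

where $I_F$ does not depend on $\Omega$.

To find $I_F$, take $\Omega=\mathbb R^k$ and put $S=Q\mathbb R^k$. Being polyhedral and bounded below, $F$ attains its minimum on $S$. A minimizer in a cell $P$ requires both $S\cap P\ne\emptyset$ and $S^\perp\cap D_P\ne\emptyset$. Almost surely, the first condition excludes orders above $k$ by (i), and the second excludes orders below $k$ by (ii). Moreover, $S$ meets each cell of order $k$ in at most one point. The set of minimizers is finite and convex, so it is one point of order $k$. Hence $\mathcal A_k(\mathbb R^k)I_F=1$, and (5) equals $\lambda_k(\Omega)$.

Next let $k=0$. Each open cell has a gradient $g\ne0$. Suppose it contains a local minimizer $Qz\ne0$. Then $Q^Tg$ is orthogonal to $z$ and nonnegative on $\Omega\cap U$ for some rational ball $U\ni z$. It thus lies on the boundary of the convex cone $(\Omega\cap U)^*$, an event of probability zero. By (i), the origin lies in an open cell. It is a local minimizer exactly when the gradient there satisfies $Q^Tg\in\Omega^*$, and it is strict when $Q^Tg$ is an interior point.

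Finally let $k=m$. The cells of order $m$ are finitely many nonzero points. By (ii), one of them is the unique unconstrained minimizer, and it lies in $Q\Omega$ with probability $\alpha(\Omega)$. Any other such point $z$ has an open cone of descent directions. It can be a local minimizer only if $Q^Tz$ is a point of $\Omega$ that is not a Lebesgue density point. Such points form a null set invariant under scaling, so this has probability zero. $\square$

**Theorem 2.** *Under Assumption 1, almost surely all local minimizers of $(P)$ are strict and have at most $d$ zero entries in $x$. For $0\le k\le d$, the expected number with exactly $k$ zeros is $\lambda_k(\Omega_{\mathcal K})$. The expected total is $\lambda(\Omega_{\mathcal K})<\infty$.*

**Proof.** Here $m=2d$. The set $\Omega_{\mathcal K}$ is semialgebraic. By Moreau's decomposition, $(y,s)\mapsto y-s$ maps it homeomorphically onto $\mathbb R^d$, so it has dimension $d$. The pairs $(A,z)$ with $z\in\Omega_{\mathcal K}$ and $d+1$ prescribed zero residuals have $z\neq0$, and they form a set of dimension $nm-1$. Almost surely, then, no feasible point has more than $d$ zeros.

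Similarly, $\lambda_k(\Omega_{\mathcal K})=0$ for $k>d$. For $k=m$ this is clear. For $d<k<m$, the subspaces in $G$ that meet $\Omega_{\mathcal K}\cap\mathbb S$ form a set of dimension at most $d-1+k(m-k-1)<N-1$.

Let $F(z)=\|Az-q\|_1$. If $Z$ is the zero set of the residual and $\varsigma$ is its sign vector outside $Z$, then

$$\partial F(z)=A_{Z^c}^T\varsigma+A_Z^T[-1,1]^Z.$$

Almost surely the order is $\min(|Z|,m)$. Condition (i) holds because $q$ has no zero entry. If $|Z|\le d$, then $Z^c\ne\emptyset$, and the Gaussian vector $A_{Z^c}^T\varsigma$ almost surely avoids the row space of $A_Z$. Thus $F$ is $d$-regular. Since $AQ$ has the law of $A$ for independent $Q$, we may condition on $A$ and apply Theorem 1.

For fixed $F$, the strict local minimizers form a countable semialgebraic set, hence a finite one. The sizes of the finite fibers of a semialgebraic family are bounded [16]. The count is therefore bounded in $Q$, and $\lambda(\Omega_{\mathcal K})<\infty$. $\square$

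## 4. Perturbation Problem

The piecewise linear objectives of Theorem 1 are extremal among all convex objectives.

**Theorem 3.** *(a) For every nonempty closed cone $\Omega\subset\mathbb R^m$ and every convex $F:\mathbb R^m\to\mathbb R$, the expected number of strict local minimizers of $F$ on $Q\Omega$ is at most $\lambda(\Omega)$.*

*(b) Under Assumption 1, let $X_\epsilon$ be the number of strict local minimizers of $(P_\epsilon)$, and let $X_0$ be that of $(P)$. Then*

$$\mathbb EX_\epsilon\le\mathbb EX_0\quad\text{for all }\epsilon>0,\qquad\lim_{\epsilon\searrow0}\mathbb E|X_\epsilon-X_0|=0.$$

**Proof.** The counts are measurable for the completed probability measure, because strict local minimality is a Borel condition on the data and the point.

(a) Approximate $F$ within $1/j$ on the ball of radius $j$ by a maximum of finitely many affine functions. Add the $2m$ functions $\pm z_l-R$, with $R$ so large that they are inactive on that ball. Perturb the coefficients slightly, so that the constant terms are distinct and any $m$ gradients are linearly independent.

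The resulting maximum $F_j$ is coercive, and $F_j\to F$ locally uniformly. It satisfies (i), since no two pieces agree at the origin. It satisfies (ii), since otherwise $0$ would be an affine combination of at most $m$ gradients. So $F_j$ is $m$-regular.

Given finitely many strict local minimizers of $F$ on $Q\Omega$, surround them by disjoint closed balls in which they are the unique minimizers. For large $j$, each ball has a local minimizer of $F_j$ in its interior. The count for $F$ is thus at most the lower limit of the counts for $F_j$. Fatou's lemma and Theorem 1 prove (a).

(b) Conditioning on $A$ as before, the inequality follows from (a) and Theorem 2. The same persistence argument gives $\liminf_{\epsilon\searrow0}X_\epsilon\ge X_0$. By dominated convergence,

$$\mathbb E|X_\epsilon-X_0|=\mathbb E(X_\epsilon-X_0)+2\mathbb E(X_0-X_\epsilon)_+\le2\mathbb E(X_0-X_\epsilon)_+\to0.\qquad\square$$

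**Remark 1.** By (a), the bound $\lambda(\Omega_{\mathcal K})$ also holds when the objective of $(P)$ is $f(x)+\gamma\|x\|_1$, with $f$ deterministic and convex and $\gamma\ge0$.

## 5. Examples

### 5.1. A Curvature Formula

Call a smooth conic submanifold $M\subset\Omega\setminus\{0\}$ of dimension $p<m$ a *stratum* if, near each of its points, a smooth embedding identifies $(\mathbb R^p\times Y,\mathbb R^p\times\{0\})$ with $(\Omega,M)$ for some closed cone $Y$.

For $u\in M\cap\mathbb S$, put $T'=T_uM\cap u^\perp$. For $w\perp T_uM$, the second fundamental form on $T'$ is given by $\mathrm{II}_w(\dot u,\dot u)=\langle w,\ddot u\rangle$. Let $\det_+$ be the determinant for positive definite forms and zero for all others, with value $1$ on the zero space. Write $\omega_k=2\pi^{k/2}/\Gamma(k/2)$.

The following is a one-sided, stratified counterpart of the formula for hypersurfaces in [13, Remark 1.5].

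**Proposition 1.** *Let $0<k<m$. The contact triples with $u$ in a stratum $M$ contribute nothing to $\lambda_k(\Omega)$ if $p<k$. If $j=p-k\ge0$, they contribute*

$$\binom{p-1}{j}\frac{(2\pi)^{-j/2}}{\omega_k}\int_{M\cap\mathbb S}\mathbb E\Big[\mathbf 1\{w\in\operatorname{Tan}(\Omega,u)^*\}\,\det{}_+(\mathrm{II}_w|_J)\Big]du.\tag{6}$$

*Here $w$ is standard Gaussian in $(T_uM)^\perp$, and $J$ is an independent uniform $j$-dimensional subspace of $T'$.*

**Proof.** The case $p<k$ follows from the dimension count in Theorem 2. Let $p\ge k$.

Since $\pi\operatorname{Tan}(\Omega,u)\subset C(u,L)$, every contact triple has $w\in\operatorname{Tan}(\Omega,u)^*\subset(T_uM)^\perp$. Write $L=\mathbb Ru\oplus L'$, and decompose orthogonally

$$\{u,w\}^\perp=L'\oplus L''=T'\oplus N'.$$

The triples $(u,w,L')$ with $w$ a unit normal form a manifold of dimension $N-1$. For almost all of them, $J=L'\cap T'$ has dimension $j$, and $w$ is not on the boundary of $\operatorname{Tan}(\Omega,u)^*$ in $(T_uM)^\perp$.

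We first compute the Jacobian of $(u,w,L')\mapsto L$. Variations of $L'$ map isometrically onto $\operatorname{Hom}(L',L'')$. The other variations are $\dot u=h\in T'$ and $\dot w=-\mathrm{II}_wh+v$ with $v\in N'$. They give $\dot Lu=\pi_{L''}h$ and $\dot L^Tw=\pi_{L'}(\mathrm{II}_wh-v)$, where $\pi_E$ is the orthogonal projection onto $E$. The Jacobian is the absolute determinant of

$$(h,v)\mapsto\pi_{L''}h+\pi_{L'}(\mathrm{II}_wh-v).$$

This map is block triangular from $(T'\cap J^\perp)\oplus J\oplus N'$ to $L''\oplus J\oplus(L'\cap J^\perp)$. Only the middle diagonal block, $\mathrm{II}_w|_J$, depends on $\mathrm{II}_w$. Substituting the identity for $\mathrm{II}_w$ evaluates the other two, and the Jacobian is

$$|\det\mathrm{II}_w|_J|\cdot\det(\pi_{N'}\pi_{L'}|_{N'}).$$

The second factor is invariant under rotations of $T'$, so weighting by it leaves $J$ uniform. It is a principal minor, of order $l=m-p-1$, of a random projection of rank $m-k-1$. All such minors have the same mean, and their sum is $\binom{m-k-1}{l}$. The mean is therefore

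$$\binom{m-k-1}{l}\Big/\binom{m-2}{l}=\binom{p-1}{j}\Big/\binom{m-2}{k-1}.$$

Now let $w$ be interior to $\operatorname{Tan}(\Omega,u)^*$ in $(T_uM)^\perp$, and let $\mathrm{II}_w|_J$ be nonsingular. We show that contact is equivalent to $\mathrm{II}_w|_J\succ0$. If $\mathrm{II}_w(h,h)<0$ for some $h\in J$, a curve in $M\cap\mathbb S$ with velocity $h$ has $\pi\ddot u\in C(u,L)$, so contact fails.

Conversely, if contact fails, there are $\eta>0$ and $z_i\to u$ in $\Omega$ with $\langle w,z_i\rangle\le-\eta\|\pi z_i\|<0$. The product structure gives $z_i=z_i'+r_i$ with $z_i'\in M$, $z_i'\to u$ and $\langle w,r_i\rangle\ge\eta'\|r_i\|$ for some $\eta'>0$. Rescale so that $\|z_i'\|=1$, and put $h_i=z_i'-u$. Then

$$0<\eta\|\pi z_i\|+\eta'\|r_i\|\le-\langle w,z_i'\rangle=O(\|h_i\|^2).$$

So any limit $h$ of $h_i/\|h_i\|$ lies in $J$ and has $\mathrm{II}_w(h,h)\le0$.

By the area formula, the contribution to $\mathcal A_k(\Omega)$ is

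$$c_{m,k}\binom{p-1}{j}\int_{M\cap\mathbb S}\int_{\operatorname{Tan}(\Omega,u)^*\cap\mathbb S}\mathbb E\det{}_+(\mathrm{II}_w|_J)\,dw\,du,$$

where $c_{m,k}>0$ depends only on $m$ and $k$. For $\Omega=\mathbb R^k$ this equals $c_{m,k}\omega_k\omega_{m-k}$. Dividing, and using polar coordinates to pass to a Gaussian $w$, gives (6). $\square$

### 5.2. Case with Nonnegative Cone

**Theorem 4.** *For $\mathcal K=\mathbb R^d_+$ and $0\le k\le d$,*

$$\lambda_k(\Omega_{\mathcal K})=\binom dk4^{k-d},\qquad\lambda(\Omega_{\mathcal K})=(5/4)^d.$$

**Proof.** For $k=0$, the dual cone is $\mathbb R_+^{2d}$. Let $k\geq1$. The strata are flat, so only those of dimension $k$ contribute. There are $\binom dk2^k$ of them, each occupying the fraction $2^{-k}$ of its span. Each of the $d-k$ indices with $y_i=s_i=0$ imposes two independent sign conditions on $w$. Apply (6). $\square$

The local minimizers, weighted by their expected numbers, thus have a binomial number of zeros with mean $4d/5$. This flat case can also be derived from the sign symmetry of the columns of $A$. The curved case below needs the full theory.

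### 5.3. Case with Second-Order Cone

Let $\mathcal Q_d=\{(y_0,\bar y)\in\mathbb R^d:y_0\ge\|\bar y\|\}$, and put

$$v_{d,k}=\frac{2^{-d/2}\,\Gamma(\frac d2)}{\Gamma(\frac{k+1}2)\Gamma(\frac{d-k+1}2)},\qquad\rho_d=\sqrt{\frac\pi2}\,\frac{\Gamma(\frac d2)}{\Gamma(\frac{d-1}2)}.$$

For $1\le k\le d-1$, the numbers $v_{d,k}$ are the classical intrinsic volumes of $\mathcal Q_d$; see [5].

**Theorem 5.** *Let $\mathcal K=\mathcal Q_d$, $2\le k\le d-2$ and $j=d-k$. Then*

$$\lambda_k(\Omega_{\mathcal K})=v_{d,k}+\rho_d\,v_{d+1,k}\,\mathbb EY_+,\qquad Y=1-a+2\sqrt{a(1-a)}\,\frac{\zeta}{\tau}-a\,\frac{\chi}{\tau^2},\tag{7}$$

*where $a\sim\mathrm{Beta}(\frac j2,\frac{k-1}2)$, $\zeta\sim N(0,1)$, $\chi\sim\chi^2_{j-1}$ and $\tau^2\sim\chi^2_{j+1}$ are independent and $\tau>0$. Moreover,*

$$\lim_{d\to\infty}\lambda(\Omega_{\mathcal Q_d})=2.$$

*For each fixed $\delta>0$, the terms with $|k-d/2|>\delta d$ have a sum that is exponentially small in $d$.*

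**Proof.** For a unit vector $\theta\in\mathbb R^{d-1}$, let $c(\theta)=(1,\theta)/\sqrt2$. For standard normal $\tau$, we will use

$$(2\pi)^{-j/2}\,\mathbb E[\tau^j\mathbf 1_{\tau>0}]=\frac1{\omega_{j+1}},\qquad v_{d,k}=\binom{d-2}{k-1}\frac{2^{-(d-2)/2}\omega_{d-1}}{\omega_k\omega_{d-k}}.\tag{8}$$

The second identity follows from the duplication formula.

The origin gives $\lambda_0=\alpha(\mathcal K)^2$. The flat strata $\operatorname{int}\mathcal K\times\{0\}$ and $\{0\}\times\operatorname{int}\mathcal K$ contribute $2\alpha(\mathcal K)$ to $\lambda_d$. Both quantities are exponentially small.

Near the stratum $(\partial\mathcal K\setminus\{0\})\times\{0\}$, the set $\Omega_{\mathcal K}$ consists of the points

$$\big(tc(\theta)+t_1c(-\theta),\ t_2c(-\theta)\big),\qquad t_1,t_2\ge0,\quad t_1t_2=0.\tag{9}$$

The normals are $w=(\tau c(-\theta),w')$, and $\mathrm{II}_w=\tau I$. The dual condition is $\tau\ge0$ together with $\langle w',c(-\theta)\rangle\ge0$. The spherical section has volume $2^{-(d-2)/2}\omega_{d-1}$. By (6) and (8), this stratum contributes $v_{d,k}/2$ for $1\le k\le d-1$, and so does its mirror image.

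The last stratum has dimension $d$ and is open in $\Omega_{\mathcal K}$. Its unit vectors are

$$u=(\cos\phi\;c(\theta),\ \sin\phi\;c(-\theta)),\qquad0<\phi<\pi/2.$$

The velocities $h_0=\dot\phi$ and $h=\dot\theta/\sqrt2$ are orthonormal coordinates on $T'$. The spherical section thus has volume $\frac\pi22^{-(d-2)/2}\omega_{d-1}$. The normals are

$$w=\big(\tau_1c(-\theta)-\sin\phi\,(0,\xi),\ \tau_2c(\theta)-\cos\phi\,(0,\xi)\big),\qquad\xi\perp\theta.$$

Differentiating $u$ twice gives

$$\mathrm{II}_w=\tau\|h\|^2+2h_0\langle\xi,h\rangle,\qquad\tau=\tau_1\cos\phi+\tau_2\sin\phi.$$

For Gaussian $w$, the pair $(\tau,\xi)$ is standard Gaussian. By (6) and (8), the stratum contributes $\rho_dv_{d+1,k}b_k$ for $1\le k\le d$, where

$$b_k=\mathbb E\det{}_+(\mathrm{II}_w|_J)\big/\mathbb E[\tau^j\mathbf 1_{\tau>0}].$$

Let $2\le k\le d-2$, and let $e_0$ be the $h_0$-axis. The space $J$ has an orthonormal basis $\sqrt a\,e_0+\sqrt{1-a}\,f_1,f_2,\dots,f_j$, with $f_1,\dots,f_j$ orthonormal in $e_0^\perp$ and $a$ distributed as stated. Put $\zeta=\langle\xi,f_1\rangle$ and $\chi=\sum_{l\ge2}\langle\xi,f_l\rangle^2$. A Schur complement shows that $\det(\mathrm{II}_w|_J)=\tau^jY$, and that the form is positive definite exactly when $\tau>0$ and $Y>0$. Weighting by $\tau^j\mathbf 1_{\tau>0}$ turns the law of $\tau^2$ into $\chi^2_{j+1}$. This proves (7).

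For the limit, note that $b_k\le4$ for all $k$. In the range just treated, this follows from $Y\le1+|\zeta|/\tau$. Direct inspection gives $b_1=0$, $b_{d-1}\le4$ and $b_d=2$.

Write $k=d/2+x\sqrt d$. Stirling's formula gives $\rho_d\sim\sqrt{\pi d}/2$ and

$$v_{d,k}\sim v_{d+1,k}\sim(\pi d)^{-1/2}e^{-x^2},$$

uniformly for bounded $x$. It also bounds both weights by $Cd^{-1/2}e^{-c_0x^2}$ for all $k$, with absolute constants $C,c_0>0$. This proves the tail assertion and shows that $\sum_kv_{d,k}\to1$.

Finally, write

$$Y=(1-2a)+2\sqrt{a(1-a)}\,\frac\zeta\tau+a\Big(1-\frac\chi{\tau^2}\Big).$$

As $d\to\infty$ with $x$ convergent, the three terms multiplied by $\sqrt d$ converge jointly to independent normal variables. Their means are $2x,0,0$, and each has variance $2$. Beta and chi-square moments give $d\,\mathbb EY^2\le C(1+x^2)$ for $d/4\le k\le3d/4$ and large $d$, which justifies passing to the limit in the expectations and in the sum.

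Under the limiting weights, $x\sim N(0,1/2)$, so the total variance is $2+6=8$. Therefore

$$\sum_k\rho_dv_{d+1,k}b_k\to\frac{\sqrt\pi}2\,\mathbb E\,N(0,8)_+=\frac{\sqrt\pi}2\cdot\frac2{\sqrt\pi}=1.$$

Adding the two contributions gives $2$. $\square$

**Remark 2.** The inequality in Theorem 3(a) can be strict for a strongly convex objective. For $\Omega=\partial\mathcal Q_3$, the definition of $\lambda_0$ and (6) give

$$\lambda(\Omega)=\alpha(\mathcal Q_3)+v_{3,1}+2v_{3,2}=\tfrac12+\tfrac1{\sqrt2}>1.$$

The squared distance from a point off the axis has exactly one local minimizer on this cone.

### 5.4. Case with Products of Symmetric Cones

Theorem 3 also gives lower bounds for $(P)$, because the $\ell_1$ objective can be compared with a separable one.

**Theorem 6.** *If $\mathcal K=\mathcal K_1\times\dots\times\mathcal K_p$ is a product of nonzero symmetric cones, then*

$$\lambda(\Omega_{\mathcal K})\ge\prod_{i=1}^p\big(1+\alpha(\mathcal K_i)^2\big).$$

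*If all factors are second-order cones, of any dimensions, then $\lambda(\Omega_{\mathcal K})\ge(9/8)^p$.*

**Proof.** Apply Theorem 3(a) to $F(z)=\|z-g\|^2$ and average over a standard Gaussian $g$. The problem splits into independent blocks. It suffices to bound the expected number of strict local minimizers in one block, with data $(U,V)$.

There is at least one, since almost every point has a unique nearest point in a closed set. If $U,V\in\operatorname{int}\mathcal K_i$, then $(U,0)$ and $(0,V)$ are two. This event has probability $\alpha^2$, where $\alpha=\alpha(\mathcal K_i)$, which proves the first bound.

Second-order cones of dimension at most two are products of half-lines, each giving the factor $5/4$. In higher dimension, put $a=U_0/\|\bar U\|$ and $b=V_0/\|\bar V\|$, and let $\kappa$ be the cosine of the angle between $\bar U$ and $\bar V$. These three variables are independent and symmetric.

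Suppose $a,b\in(-1,\kappa)$. The projection $\Pi U$ of $U$ onto the cone is a positive multiple of $c(\theta)$, where $\theta=\bar U/\|\bar U\|$, and $\langle V,c(-\theta)\rangle<0$. By (9), every feasible $(y,s)$ near $(\Pi U,0)$ has $\langle V,s\rangle\le0$. Hence $(\Pi U,0)$ is a strict local minimizer. By symmetry, so is $(0,\Pi V)$.

By Jensen's inequality, this event has probability at least $\mathbb P(-1<a<\kappa)^2=(\frac12-\alpha)^2$. It is disjoint from the previous event. Each block therefore contributes at least $1+\alpha^2+(\frac12-\alpha)^2\ge\frac98$. $\square$

In particular, the expected count grows exponentially in the number of semidefinite blocks of any fixed order.

## 6. Conclusions

Under Assumption 1, the expected number of local solutions of $(P)$ at each level of sparsity is an invariant of the cone. Smoothing the norm cannot increase the expected number of strict local solutions. In dimension $d$, the nonnegative cone produces $(5/4)^d$ local solutions on average, with about $4d/5$ zeros. One large second-order cone produces about two, with about $d/2$ zeros.

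These results concern expectations, and they do not cover smoothing of the complementarity constraint itself. For a single semidefinite cone, Theorems 2 and 6 give $1<\lambda<\infty$, but we have not determined how $\lambda$ grows with the order of the matrices.
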